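# A SHARP THRESHOLD ON THE WEIGHTS FOR ALMOST SURE CONVERGENCE OF NEAREST NEIGHBOR REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y$ be bounded, and let $m_n(x)$ give weight $v_{ni}$ to the response at the $i$th nearest neighbor of $x$. Suppose that $k/n\to0$, $k/\log n\to\infty$, $\sum_i v_{ni}\to1$, $\sum_{i>k}|v_{ni}|\to0$ and $\sum_{i\le k}v_{ni}^2=o(1/\log n)$. Chen proved that $m_n(X)\to m(X)$ a.s. if the weights are also uniformly integrable. We determine how far the partial sums $\sum_{i\le j}v_{ni}$, $j\le k$, may depart from $j/k$ without this last assumption. For nonrandom weights of either sign, a departure of $O((k\log n)^{-1/2})$ always preserves convergence. Every bound of larger order admits a noiseless counterexample with uniform design on $[0,1]$. If the design may choose among $L_n$ weight vectors, then $\log n$ in the threshold becomes $\min\{k,\log(nL_n)\}$. For nonrandom nonnegative weights that do not concentrate on ranks $o(k)$, we also give a necessary and sufficient condition for distribution-free superpolynomial decay of the error probabilities.

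## § 1. The main results

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be iid. in $R^d\times R^1$, with $Y$ bounded. Write $F$ for the distribution of $X$ and $m(x)=E(Y|X=x)$. For fixed $x$, let $R_1,\dots,R_n$ list the indices $1,\dots,n$ by increasing Euclidean distance $\|X_j-x\|$, the smaller index coming first in a tie. We consider

$$m_n(x)=\sum_{i=1}^n v_{ni}Y_{R_i},$$

where $v_n=(v_{n1},\dots,v_{nn})$ is a measurable function of $x,X_1,\dots,X_n$. Throughout, the integers $k=k_n$ satisfy

$$1\le k\le n,\qquad k/n\to0,\qquad k/\log n\to\infty. \tag{1}$$

The basic conditions on the weights are

$$\sum_{i=1}^n v_{ni}\to1,\qquad \sum_{i>k}|v_{ni}|\to0,\qquad \sum_{i\le k}v_{ni}^2=o\Big(\frac1{\log n}\Big). \tag{2}$$

Call an array $(c_{ni})$ *uniformly integrable* if

$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \max\Big\{\sum_{i\in I}|c_{ni}|:\ I\subset\{1,\dots,k\},\ \#I\le\varepsilon k\Big\}=0. \tag{3}$$

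Chen [1, Theorem 1 and Remark 1] showed that $m_n(X)\to m(X)$ a.s. if, at $x=X$, the weights satisfy (2) and (3) a.s. We ask how much of (3) is needed.

The answer depends on how freely the weights can respond to the design. Given $L_n\in\{1,2,\dots,\infty\}$, we say that a vector has *at most $L_n$ choices* if, for each $x$, it takes at most $L_n$ values as a function of $X_1,\dots,X_n$. Nonrandom weights have one choice, and the setting of [1] is $L_n=\infty$. Put

$$\lambda_n=\min\{k,\ \log(nL_n)\}.$$

We begin with the lower bound.

**Theorem 1.** *Let $k$ satisfy (1), let $L_n$ be arbitrary, and let $\Delta_n>0$ satisfy $\Delta_n\sqrt{k\lambda_n}\to\infty$. There are weights $v_n$ with at most $L_n$ choices, and a Borel set $B\subset[0,1]$, with the following properties. Each $v_n$ is the uniform distribution on a subset of $\{1,\dots,k\}$, (2) holds surely, and*

$$\max_{j\le k}\Big|\sum_{i\le j}v_{ni}-\frac jk\Big|\le\Delta_n. \tag{4}$$

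*Yet if $X$ is uniform on $[0,1]$ and $Y=1_B(X)$, then for every $x\in(0,1)$*

$$\liminf_{n\to\infty}m_n(x)=0,\qquad\limsup_{n\to\infty}m_n(x)=1,\quad\text{a.s.} \tag{5}$$

The example can be placed on a line in any $R^d$. The next result shows that it has the right order.

**Theorem 2.** *Let $k$ satisfy (1), and let $Y$ be bounded. Let $v_n$ and $u_n$ be real weight vectors such that the vector*

$$D_{nj}=\sum_{i\le j}(v_{ni}-u_{ni}),\qquad j=1,\dots,k,$$

*has at most $L_n$ choices. Suppose that a.s., at $x=X$, the weights $v_n$ satisfy (2) and both arrays $(u_{ni})$ and $(\lambda_nD_{ni}^2)$ are uniformly integrable. Then the estimate with weights $v_n$ satisfies $m_n(X)\to m(X)$ a.s.*

*In particular, this conclusion holds if $v_n$ has at most $L_n$ choices and satisfies (2) and (4) with $\Delta_n=O\big((k\lambda_n)^{-1/2}\big)$.*

The last assertion is the case $u_{ni}=1/k$ for $i\le k$. Chen's theorem is the case $u_n=v_n$.

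Theorems 1 and 2 concern classes of weights. For an individual sequence we have the following criterion. Put $b=\lceil\sqrt{k/\log n}\,\rceil$, and cut $\{1,\dots,k\}$ into consecutive blocks of $b$ ranks, the last possibly shorter.

**Theorem 3.** *Let $k$ satisfy (1). Let the weights be nonrandom and nonnegative, and suppose that they satisfy (2) and*

$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\sum_{i\le\varepsilon k}v_{ni}=0. \tag{6}$$

*Consider the condition*

$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\ \max\Big\{\sum_{i\in I}v_{ni}:\ I\text{ is a union of at most }\varepsilon k/b\text{ blocks}\Big\}=0. \tag{7}$$

(i) *If (7) holds, then for every distribution with bounded $Y$, for $F$-almost every $x$, and for all $\gamma,\beta>0$,*
$$P(|m_n(x)-m(x)|>\gamma)=O(n^{-\beta}).$$

(ii) *If (7) fails, there are a distribution on $[0,1]\times\{0,1\}$, a constant $c>0$ and a subsequence along which*
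$$P(|m_n(x)-m(x)|\ge c)\ge n^{-o(1)}$$
*for all $x$ in a set of $F$-measure at least $1/2$.*

Condition (6), which follows from (3), says that $k$ is the true order of the ranks in use. Theorem 3 characterizes the decay of the error probabilities. We do not claim that (7) is necessary for the a.s. convergence of every individual sequence.

The closest earlier results are Chen's theorem and those of Devroye [2], [3]; see also [4, Chapter 11]. In [2] the weights are nonrandom and $\max_iv_{ni}=O(1/k)$. In [3] necessary and sufficient conditions for pointwise convergence are studied, and $\log n$ is lowered to $\log\log n$ for regular sequences. The later papers [6] and [7] treat unbounded responses, the second in metric spaces. We have not found the threshold above in the literature.

**Remark 1.** For $L_n=\infty$ the threshold is $1/k$. At that order (4) already forces $\max_{i\le k}|v_{ni}|=O(1/k)$, and hence (3). So in the generality of [1] there is no room for improvement on the scale (4). For nonrandom weights one gains exactly the factor $\sqrt{k/\log n}$. For example, one may keep a single neighbor from each block of $b$ ranks, chosen in any nonrandom way, and average the responses kept. This estimate converges a.s., although it violates (3).

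**Remark 2.** Both [1] and Stone's theorem [5] require $\sum_i|v_{ni}|$ to be bounded, and Theorem 2 does not. It applies to

$$v_{ni}=\frac1k+\frac{(-1)^i\gamma_n}{\sqrt{k\log n}}\qquad(i\le k)$$

for any $\gamma_n\downarrow0$. Here $\sum_i|v_{ni}|\ge\gamma_n\sqrt{k/\log n}-1$. By the Cauchy–Schwarz inequality, (2) alone forces $\sum_i|v_{ni}|=o(\sqrt{k/\log n})$. Thus every order of growth permitted by (2) is compatible with a.s. convergence.

## § 2. First part of the proof

This section proves Theorem 1. At each sample size we use one neighbor from every block of ranks, and we try to make these neighbors fall into a fixed small periodic set. The positions of the neighbors drift like a random walk, so the choice must be corrected from time to time. Above the threshold, there are few enough sequences of corrections for all of them to be tried.

**Lemma 1.** *Under the assumptions of Theorem 1, let $q\ge4$ and $N_0$ be integers. There exist*

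- *a finite set $\mathcal N$ of integers greater than $N_0$;*
- *a Borel set $A\subset[0,1]$ of Lebesgue measure at most $6/q$;*
- *for each $n\in\mathcal N$, a finite nonempty list $\mathcal L_n$ of at most $L_n$ vectors, each uniform on a subset of $\{1,\dots,k_n\}$ and satisfying (4) and $\sum_iv_i^2\le1/(q\log n)$,*

*such that, for uniform $X$ and every $x\in[1/q,1-1/q]$,*

$$P\Big(\sum_iv_i1_A(X_{R_i})\ge1-\frac2q\ \text{ for some }n\in\mathcal N,\ v\in\mathcal L_n\Big)\ge1-\frac5q. \tag{8}$$

*Proof.* Below, $N>N_0$ is taken sufficiently large, with $q$ fixed.

1. *The sample sizes.* We find integers $H,K$, a number $\lambda\in[\log N,K]$ and a set $\mathcal N\subset[N,N+H]$ such that

$$K\le k_n<2K,\quad\lambda_n\le3\lambda\quad(n\in\mathcal N),\qquad\sum_{n\in\mathcal N}L_n\ge e^{\lambda/4},\qquad\frac{2KH}N\le\sqrt{K/\lambda}. \tag{9}$$

If $L_n\ge n$ infinitely often, take $N$ with $L_N\ge N$, and put $\mathcal N=\{N\}$, $H=0$, $K=k_N$, $\lambda=\lambda_N$. Then $L_N\ge(NL_N)^{1/2}\ge e^{\lambda/2}$, and (9) holds.

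Otherwise $\lambda_n\le2\log n$ for large $n$. Put $\lambda=\log N$ and $H=\lfloor N^{1/3}\rfloor$. For $N\le n\le N+H$, the values $k_n$ lie in $O(\log N)$ dyadic intervals. One such interval $[K,2K)$ therefore contains $k_n$ for at least $N^{1/4}$ values of $n$, and these form $\mathcal N$. The last inequality in (9) follows from $K\le2N$.

In both cases $K/N\to0$ as $N\to\infty$, so we may assume $K/N\le q^{-2}$.

2. *The lists.* For this construction put

$$h=\lceil\sqrt{K/\lambda}\,\rceil,\qquad b=q^{16}h,\qquad g=b/q^3,\qquad\ell=hb=(b/q^8)^2.$$

Cut the positive integers into blocks of length $b$, and also into segments of length $\ell$. Each segment is a union of blocks. The first $M=\lceil2K/\ell\rceil\le1+2\lambda q^{-16}$ segments cover $\{1,\dots,2K\}$.

A *pattern* is a vector $(\theta_1,\dots,\theta_M)$ with entries in $\{g,2g,\dots,b\}$. It selects the $\theta_\nu$th rank of every block in the $\nu$th segment. The number of patterns is

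$$q^{3M}\le q^3\exp(6\lambda q^{-16}\log q)\le e^{\lambda/4}.$$

By (9), we can assign between one and $L_n$ patterns to each $n\in\mathcal N$ so that every pattern is used. A pattern assigned to $n$ gives a member of $\mathcal L_n$: put weight $1/J_n$ on the selected rank of each of the first $J_n=\lfloor k_n/b\rfloor$ blocks.

Since $h\le2\sqrt{K/\lambda}$, (9) gives $b/k_n\le4q^{16}(k_n\lambda_n)^{-1/2}$. Hence, for large $N$,

$$\sum_iv_i^2=\frac1{J_n}\le\frac{2b}{k_n}\le\frac{8q^{16}}{\sqrt{k_n\lambda_n}}\le\min\Big\{\frac1{q\log n},\ \frac{\Delta_n}2\Big\}. \tag{10}$$

Here we used $\lambda_n\ge\log n$, (1) and the assumption on $\Delta_n$. The $j$th partial sum of $v$ is within $1/J_n$ of $\min\{1,j/(J_nb)\}$. For $j\le k_n$, this number is within $b/k_n\le1/J_n$ of $j/k_n$. So (4) holds.

3. *The set.* Let $\Pi_0=(\mathbb Z+[0,1/q])\cup q^{-1}\mathbb Z$, and let $\Pi$ be its closed $q^{-2}$-neighborhood. The set $\Pi$ has period 1 and measure at most $3/q$ per period. Define

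$$A=\{y\in[0,1]:\ 2Ny/b\in\Pi\}.$$

Since $b\le2N$, the measure of $A$ is at most $6/q$.

Fix $x\in[1/q,1-1/q]$ and put $z=2Nx/b$. Write $2z=a+a'$ with $a\in[0,1/q]$ and $a'\in q^{-1}\mathbb Z$, and let $\sigma=a-z$. Both $z+\sigma=a$ and $z-\sigma=a'$ lie in $\Pi_0$. Consequently

$$y\in[0,1],\quad\operatorname{dist}\big(2N|y-x|,\ b\sigma+b\mathbb Z\big)\le b/q^2\quad\Longrightarrow\quad y\in A. \tag{11}$$

4. *One pattern succeeds.* Let $U_j$ be the measure of $\{y\in[0,1]:|y-x|\le|X_j-x|\}$. The $U_j$ are iid. uniform, and $U_j=2|X_j-x|$ whenever $U_j\le2/q$. Let $T_i^n$ be $N$ times the $i$th smallest of $U_1,\dots,U_n$. Write $T_i=T_i^N$ and $T_0=0$.

For $i\le2K$ and $n\in\mathcal N$ we have $T_i^{N+H}\le T_i^n\le T_i$, and by (9)

$$E(T_i-T_i^{N+H})=\frac{NiH}{(N+1)(N+H+1)}\le h.$$

For $i'<i$, the variable $(T_i-T_{i'})/N$ has the beta distribution with parameters $i-i'$ and $N+1-(i-i')$. Thus $T_i-T_{i'}$ has variance at most $i-i'$ and mean within 1 of $i-i'$, so that

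$$E|T_i-T_{i'}-(i-i')|\le\sqrt{2(i-i')}.$$

Let $i\le2K$ be a multiple of $g$ lying in the $\nu$th segment, and put $i'=(\nu-1)\ell$. Call $i$ *bad* if

$$|T_i-T_{i'}-(i-i')|+(T_i-T_i^{N+H})>g.$$

This has probability at most $(\sqrt{2\ell}+h)/g\le2q^{-5}$. There are at most $2Kq^3/b$ ranks under consideration, so the expected number of bad ones is at most $4K/(q^2b)$. Also $P(T_{2K}>2N/q)\le qK/N\le1/q$. Therefore, with probability at least $1-5/q$,

$$T_{2K}\le2N/q,\qquad\#\{\text{bad ranks}\}\le K/(qb). \tag{12}$$

Suppose that (12) holds. For each $\nu$, choose $\theta_\nu$ so that $T_{(\nu-1)\ell}+\theta_\nu$ is within $g$ of $b\sigma+b\mathbb Z$. Let $n\in\mathcal N$ be a sample size to which this pattern was assigned.

If a selected rank $i\le k_n$ is not bad, then $i-i'\in\theta_\nu+b\mathbb Z$ and $|T_i^n-T_{i'}-(i-i')|\le g$. Hence $T_i^n=2N|X_{R_i}-x|$ is within $2g\le b/q^2$ of $b\sigma+b\mathbb Z$, and $X_{R_i}\in A$ by (11). By (10) and (12), the bad ranks carry weight at most $K/(qbJ_n)\le2/q$. This proves (8). ∎

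*Proof of Theorem 1.* Apply Lemma 1 successively with $q=q_1,q_2,\dots$, obtaining sets $\mathcal N_r$ and $A_r$. Take $q_1=4$, and arrange that

$$\min\mathcal N_{r+1}>\max\mathcal N_r,\qquad q_{r+1}\ge\max\{2q_r,\ 2^r\max\mathcal N_r\}.$$

For $n\in\mathcal N_r$, let $v_n$ be the first member of $\mathcal L_n$ that maximizes $\sum_iv_i1_{A_r}(X_{R_i})$. For all other $n$, let $v_{ni}=1/k$ for $i\le k$. These weights have at most $L_n$ choices and satisfy (2) and (4). Put

$$A_r'=A_r\setminus\bigcup_{s>r}A_s,\qquad B=\bigcup_{r\text{ even}}A'_r.$$

The sets $A_r'$ are disjoint. The probability that some $X_j$ with $j\le\max\mathcal N_r$ lies in $\bigcup_{s>r}A_s$ is at most $12\max\mathcal N_r/q_{r+1}\le12\cdot2^{-r}$.

Fix $x\in(0,1)$. By (8) and the Borel–Cantelli lemma, a.s. for every large $r$ there is an $n\in\mathcal N_r$ at which the observations in $A_r'$ receive weight at least $1-2/q_r$. At that $n$ we have $m_n(x)\ge1-2/q_r$ if $r$ is even, and $m_n(x)\le2/q_r$ if $r$ is odd. This is (5). ∎

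## § 3. Second part of the proof

We turn to Theorem 2. After rescaling, assume $|Y|\le1/2$. Fix $x$ and write

$$Z_i=m(X_{R_i})-m(x),\qquad W_i=\max\{|Z_i|,|Z_{i+1}|\}\le1.$$

Let $G$ be the distribution function of $\|X-x\|$, and $G^{-1}$ its quantile function. For $0<s<1$, let $\pi_s$ be a regular conditional law of $m(X)-m(x)$ given $\|X-x\|=G^{-1}(s)$.

The ranks, including the treatment of ties, are functions of the distances alone. Given the distances, the $Z_i$ are therefore independent, with the corresponding conditional laws. It follows that $(Z_1,\dots,Z_n)$ has the same distribution as the sequence of marks obtained as follows. Take $n$ iid. pairs $(U_j,Z_j')$, where $U_j$ is uniform and the mark $Z_j'$ has conditional law $\pi_{U_j}$, and sort them by $U_j$.

Let $\bar S_\rho$ be the closed ball of radius $\rho$ about $x$. Call $x$ *regular* if it lies in the support of $F$ and

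$$\lim_{\rho\to0}\frac1{F(\bar S_\rho)}\int_{\bar S_\rho}|m(y)-m(x)|\,F(dy)=0.$$

By the Lebesgue–Besicovitch differentiation theorem, $F$-almost every $x$ is regular (see [4, Chapter 20]). The next lemma is a form of the density argument in [1, § 3].

**Lemma 2.** *Let $x$ be regular and $\gamma>0$. There is a $c>0$ such that $P(\sum_{i\le k}|Z_i|>\gamma k)\le2e^{-ck}$ for large $n$.*

*Proof.* Put $\Phi(s)=E(|Z_1'|;\,U_1\le s)$. At $s=G(\rho)$ and at $s=G(\rho-)$, this is the integral of $|m-m(x)|$ over the closed and the open ball of radius $\rho$, respectively. Between these two points $\Phi$ is affine. Averages over open balls are limits of averages over smaller closed balls, and $G^{-1}(s)\to0$ as $s\to0$. Hence $\Phi(s)=o(s)$.

By Chernoff's bound, with probability at least $1-e^{-k/4}$ at least $k$ of the $U_j$ are at most $2k/n$. In that case

$$\sum_{i\le k}|Z_i|\le\sum_j|Z_j'|1\{U_j\le2k/n\}.$$

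The right side is a sum of independent variables in $[0,1]$, with total mean $n\Phi(2k/n)=o(k)$. It exceeds $\gamma k$ with probability at most $\exp\{-\gamma k+(e-1)n\Phi(2k/n)\}$, which is at most $e^{-\gamma k/2}$ for large $n$. ∎

The main step is Lemma 5 below, for which we need two auxiliary estimates.

**Lemma 3.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. Let $(\zeta_j)$ be a finite sequence of martingale differences for a filtration $(\mathcal H_j)$. Suppose that $|\zeta_j|\le w_jV_j$, where $w_j\in[0,1]$ is $\mathcal H_j$-measurable, $V_j\ge0$, and $E(e^{V_j/20}|\mathcal H_{j-1})\le3$. Then, for $0<\delta\le1$, $t>0$ and constants $|a_j|\le c_0\delta$,*

$$P\Big(\Big|\sum a_j\zeta_j\Big|>t+C_0\sum a_j^2(\delta+w_j/\delta)\Big)\le2e^{-t}.$$

*Proof.* Put $C_0=(3\sup_{s\ge0}s^4e^{-s/40})^{1/2}$, and choose $c_0\le1/160$ with $C_0c_0^2\le1/2$. Drop the index $j$, write $E'$ for expectation given $\mathcal H_{j-1}$, and let $\bar w=E'w$. From $e^y\le1+y+y^2e^{|y|}/2$ and the Cauchy–Schwarz inequality,

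$$E'e^{2a\zeta}\le1+2a^2E'(w^2V^2e^{V/80})\le1+2C_0a^2\sqrt{\bar w}\le\exp\{C_0a^2(\delta+\bar w/\delta)\}.$$

Let $\kappa=C_0a^2/\delta\le1/2$. Then $e^{-2\kappa w}\le1-\kappa w$, so $E'e^{-2\kappa w}\le e^{-\kappa\bar w}$. A second use of the Cauchy–Schwarz inequality gives

$$E'e^{a\zeta-\kappa w}\le e^{C_0a^2\delta/2}.$$

Iterating, we find $E\exp\sum\{a_j\zeta_j-C_0a_j^2(\delta+w_j/\delta)\}\le1$. Apply Markov's inequality, and repeat with $-a_j$. ∎

Let $\tau_1,\tau_2,\dots$ be iid. standard exponential variables, and $\Gamma_i=\tau_1+\dots+\tau_i$. From now on $C$ denotes an absolute constant, which may change from line to line.

**Lemma 4.** *Let $n\ge3$, and let $t\ge\log n$ be an integer. With probability at least $1-Ce^{-t/5}$,*

$$\Gamma_i\le5i\quad(t<i\le n),\qquad\sum_{t<i\le n}(\Gamma_i/i-1)^2\le Ct.$$

*Proof.* For $|\theta|\le1/2$ we have $\log Ee^{\theta(\tau_1-1)}\le\theta^2$. Doob's inequality then gives

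$$P\Big(\max_{i\le l}|\Gamma_i-i|\ge z\sqrt l\Big)\le2e^{-z^2/4},\qquad0\le z\le\sqrt l. \tag{13}$$

Put $J=\lceil\log_2n\rceil$, so that $J+1\le4t$. Put $t_{-1}=0$ and $t_j=2^jt$ for $0\le j\le J$. The variables

$$M_j=t_j^{-1/2}\max_{t_{j-1}<i\le t_j}\Big|\sum_{t_{j-1}<l\le i}(\tau_l-1)\Big|$$

are independent. By (13), $P(M_j^2>t_j)\le2e^{-t/4}$ and $E\exp\{\min(M_j^2,t_j)/8\}\le3$. Hence, outside an event of probability at most $8te^{-t/4}+e^{-t}$, we have $M_j^2\le t_j$ for all $j$ and

$$\sum_jM_j^2\le8\{t+(J+1)\log3\}\le44t.$$

For $j\ge1$ and $t_{j-1}<i\le t_j$, we have $|\Gamma_i-i|\le\sum_{l\le j}\sqrt{t_l}M_l$. On the event just described this is at most $2t_j\le4i$. Moreover, by Young's convolution inequality,

$$\sum_{t<i\le n}\Big(\frac{\Gamma_i}i-1\Big)^2\le2\sum_{j=1}^J\Big(\sum_{l\le j}2^{-(j-l)/2}M_l\Big)^2\le24\sum_jM_j^2.\qquad∎$$

**Lemma 5.** *Let $x$ be any point, $n\ge3$, $t\ge\log n$ and $0<\delta\le1$. For any constants $a_1,\dots,a_{n-1}$, with probability at least $1-e^{-t}$,*

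$$\Big|\sum_{i<n}a_i(Z_{i+1}-Z_i)\Big|\le C\Big\{t+\sum_{i<n}a_i^2(\delta+W_i/\delta)\Big\}. \tag{14}$$

Taking $\delta=1$ and rescaling the $a_i$ gives the bound $C(t\sum a_i^2)^{1/2}$. This is the order one would have for iid. $Z_i$, although $m$ is only measurable. The lemma is a discrete counterpart of Davie's estimate for Brownian motion [8]. The idea of using a forward and a backward martingale is taken from Shaposhnikov's proof [9] of that estimate, which rests on [10].

*Proof.* We pass to a Poisson model. Let $\pi_s$ be the unit mass at 0 for $s\ge1$. Given all the $\Gamma_i$, let the $Z_i$ be independent with laws $\pi_{\Gamma_i/n}$. The event $\{\Gamma_n\le n<\Gamma_{n+1}\}$ has probability at least $1/(e\sqrt n)$, and conditionally on it $(Z_1,\dots,Z_n)$ has its original distribution. It is therefore enough to prove (14) in the Poisson model, for integers $t\ge\log n$, with exceptional probability $Ce^{-t/5}$. Replacing $t$ by an integer close to a large constant multiple of $t$ then gives the lemma.

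If $|a_i|>c_0\delta$, the $i$th term on the left of (14) is at most $2a_i^2W_i/(c_0\delta)$ in absolute value. The remaining terms with $i\le t$ contribute at most $2t$. So we may assume that $|a_i|\le c_0\delta$ for all $i$, and that $a_i=0$ for $i\le t$.

On the event of Lemma 4, for $t<i<n$,

$$Z_{i+1}-Z_i=\xi_i+\eta_i+Z_i(\Gamma_i/i-1), \tag{15}$$

where

$$\xi_i=Z_{i+1}-\tau_iZ_i,\qquad\eta_i=Z_i(\tau_i-\Gamma_i/i)1\{\Gamma_i\le5i\}.$$

We treat the three terms separately.

1. Let $\mathcal F_i=\sigma(\Gamma_j,Z_j:j\le i)$, and let $\mu(s)$ be the mean of $\pi_{s/n}$. Since $\tau_i+\tau_{i+1}$ has density $se^{-s}$,

$$E(Z_{i+1}|\mathcal F_{i-1})=\int_0^\infty\mu(\Gamma_{i-1}+s)\,se^{-s}\,ds=E(\tau_iZ_i|\mathcal F_{i-1}).$$

Thus $\xi_i$ is $\mathcal F_{i+1}$-measurable and $E(\xi_i|\mathcal F_{i-1})=0$. Also $|\xi_i|\le W_i(1+\tau_i)$. Lemma 3 applies to the even indices and to the odd indices separately, with $w_i=W_i$ and $V_i=1+\tau_i$.

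2. Let $\mathcal G_i=\sigma(\Gamma_j,Z_j:j\ge i)$. Given $\mathcal G_i$, the points $\Gamma_1,\dots,\Gamma_{i-1}$ are the order statistics of a uniform sample from $(0,\Gamma_i)$. Hence $E(\tau_i|\mathcal G_i)=\Gamma_i/i$, and on $\{\Gamma_i\le5i\}$, for $i\ge2$,

$$P(\tau_i>s|\mathcal G_i)=(1-s/\Gamma_i)_+^{i-1}\le e^{-s/10}.$$

So $\eta_i$ is $\mathcal G_{i-1}$-measurable and $E(\eta_i|\mathcal G_i)=0$. Moreover $|\eta_i|\le W_iV_i$, where $V_i=(5+\tau_i)1\{\Gamma_i\le5i\}$ satisfies $E(e^{V_i/20}|\mathcal G_i)\le2e^{1/4}<3$. Lemma 3 applies with the indices in decreasing order.

3. Finally, $|a_iZ_i(\Gamma_i/i-1)|\le a_i^2W_i+(\Gamma_i/i-1)^2$. The sum of the last terms over $t<i<n$ is at most $Ct$ on the event of Lemma 4.

Multiplying (15) by $a_i$ and adding the three estimates gives (14). ∎

*Proof of Theorem 2.* By Fubini's theorem, it suffices to treat a regular $x$ at which the hypotheses hold a.s. By (2) and summation by parts,

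$$m_n(x)-m(x)=J_{1n}+J_{2n}-J_{3n}+D_{nk}Z_k+o(1), \tag{16}$$

where

$$J_{1n}=\sum_{i\le k}v_{ni}\{Y_{R_i}-m(X_{R_i})\},\qquad J_{2n}=\sum_{i\le k}u_{ni}Z_i,\qquad J_{3n}=\sum_{i<k}D_{ni}(Z_{i+1}-Z_i).$$

Hoeffding's inequality [11], applied conditionally on the design, gives

$$P(|J_{1n}|>\gamma\mid X_1,X_2,\dots)\le2\exp\Big(-2\gamma^2\Big/\sum_{i\le k}v_{ni}^2\Big). \tag{17}$$

By (2) this is summable, so $J_{1n}\to0$ a.s.

Suppose that $(c_{ni})$ is uniformly integrable. Then $\sum_{i\le k}|c_{ni}|$ is bounded, since $\{1,\dots,k\}$ is covered by a bounded number of sets of size at most $\varepsilon k$. If moreover $0\le w_{ni}\le1$ and $\sum_{i\le k}w_{ni}=o(k)$, then $\sum_{i\le k}|c_{ni}|w_{ni}\to0$, since for each $\gamma>0$ only $o(k)$ of the $w_{ni}$ exceed $\gamma$. By Lemma 2 and (1), $\sum_{i\le k}|Z_i|=o(k)$ a.s. We conclude that, a.s.,

$$J_{2n}\to0,\qquad\Sigma:=\limsup_n\sum_{i\le k}\lambda_nD_{ni}^2<\infty,\qquad\sum_{i<k}\lambda_nD_{ni}^2W_i\to0. \tag{18}$$

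In particular $D_{nk}\to0$, because $\lambda_n\to\infty$.

It remains to treat $J_{3n}$. Fix $\theta>0$ and $0<\delta\le1$. Put $t=3\lambda_n$, and let $a_i=\theta\lambda_nD_{ni}$ for $i<k$ and $a_i=0$ otherwise.

If $\lambda_n=\log(nL_n)$, apply Lemma 5 to each possible value of $D_n$. Then (14) holds for all these values simultaneously, outside an event of probability at most $L_n(nL_n)^{-3}\le n^{-3}$. If $\lambda_n=k$, then (14) holds surely, because $|a_i(Z_{i+1}-Z_i)|\le1+a_i^2W_i$. Thus a.s., for all large $n$,

$$|J_{3n}|\le C\Big\{\frac3\theta+\theta\sum_{i<k}\lambda_nD_{ni}^2(\delta+W_i/\delta)\Big\}.$$

By (18), $\limsup|J_{3n}|\le C(3/\theta+\theta\delta\Sigma)$ a.s. Letting $\delta\to0$ and then $\theta\to\infty$, along sequences, gives $J_{3n}\to0$ a.s. The theorem now follows from (16). ∎

## § 4. Third part of the proof

We prove Theorem 3. Again $b=\lceil\sqrt{k/\log n}\,\rceil$.

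*Proof of (i).* Assume $|Y|\le1/2$, and fix a regular $x$, $\gamma>0$ and $\beta\ge1$. Choose $\varepsilon>0$ so that the maximum in (7) is less than $\gamma$ for large $n$.

The total weight is eventually at most 2. So fewer than $\varepsilon k/b$ blocks have weight greater than $2b/(\varepsilon k)$. Set the weights equal to zero on these blocks, and also on the last block. For large $n$ this removes weight at most $2\gamma$.

Call the remaining weights $v'_{ni}$. Let $u_{ni}$ be their average over the block containing $i$, and let $D_{nj}=\sum_{i\le j}(v'_{ni}-u_{ni})$. Then

$$0\le u_{ni}\le\frac2{\varepsilon k},\qquad D_{nk}=0,\qquad|D_{nj}|\le\frac{2b}{\varepsilon k}\le\frac4{\varepsilon\sqrt{k\log n}}.$$

Write $\bar Z=k^{-1}\sum_{i\le k}|Z_i|$. Apply Lemma 5 with $t=\beta\log n$, with $a_i=\theta D_{ni}\log n$ for $i<k$, and with $a_i=0$ otherwise. As in (16), with probability at least $1-n^{-\beta}$,

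$$|m_n(x)-m(x)|\le|J_{1n}|+2\gamma+\frac{2\bar Z}\varepsilon+C\Big\{\frac\beta\theta+\frac{16\theta}{\varepsilon^2}\Big(\delta+\frac{2\bar Z}\delta\Big)\Big\}+o(1).$$

Choose $\theta$ with $C\beta/\theta\le\gamma$, and then $\delta$ with $16C\theta\delta/\varepsilon^2\le\gamma$. By Lemma 2, (17), (1) and (2), the terms involving $\bar Z$ and $J_{1n}$ total at most $\gamma$ outside an event of probability $O(n^{-\beta})$. Hence $P(|m_n(x)-m(x)|>6\gamma)=O(n^{-\beta})$. ∎

For (ii) we need a small-deviation bound of the classical kind due to Chung [12].

**Lemma 6.** *Let $U_{(1)}<\dots<U_{(n)}$ be uniform order statistics. There are absolute constants $w_0$ and $C$ such that, for $w_0\le w\le\sqrt k$ and $k\le n/2$,*

$$P\Big(\max_{i\le k}|nU_{(i)}-i|\le w\Big)\ge e^{-Ck/w^2}.$$

*Proof.* Put $l=\lfloor w^2\rfloor$. By Donsker's theorem, for large $w$ each of the two events

$$\Big\{\max_{i\le l}|\Gamma_i-i|\le w/2,\ \ \pm(\Gamma_l-l)\ge0\Big\}$$

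has probability at least some absolute $p>0$. In each successive stretch of $l$ steps, require the event whose sign points back toward 0. The walk $\Gamma_i-i$ then ends every stretch in $[-w/2,w/2]$ and stays in $[-w,w]$. Hence

$$P\Big(\max_{i\le k}|\Gamma_i-i|\le w\Big)\ge p^{\lceil k/l\rceil}.$$

Write $p_j(s)=e^{-s}s^j/j!$. At a point whose last coordinate is $s<n$, the density of $(nU_{(i)})_{i\le k}$ relative to that of $(\Gamma_i)_{i\le k}$ is $p_{n-k}(n-s)/p_n(n)$. Suppose that $|s-k|\le\sqrt k$, and put $y=(k-s)/(n-k)$. Then $|y|\le1/2$ if $w_0\ge2$. Since $p_j(j)$ decreases in $j$, the ratio is at least

$$\exp\{(n-k)(\log(1+y)-y)\}\ge e^{-(n-k)y^2}\ge e^{-1}.$$

As $k/w^2\ge1$, the lemma follows. ∎

*Proof of (ii).* If (7) fails, there are $c>0$, numbers $\varepsilon_r\to0$ in $(0,1)$, and sample sizes $n=n_r\to\infty$, such that some union of at most $\varepsilon_rk/b$ blocks has weight at least $2c$. By (6), there is an $\alpha\in(0,1)$ such that the ranks $i\le\alpha k$ eventually have weight at most $c$. Remove these ranks from the union, and call what remains $I_r$. Its weight is at least $c$ for large $r$.

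With $n=n_r$, put

$$w_r=\min\{b/\sqrt{\varepsilon_r},\sqrt k\},\qquad\Lambda_r=\{s:\operatorname{dist}(ns,I_r)\le w_r\}.$$

For large $r$, the set $\Lambda_r$ lies in $[\alpha k/(2n),2k/n]$ and has length at most $3\sqrt{\varepsilon_r}\,k/n$. Hence $\int_{\Lambda_r}ds/s\le6\sqrt{\varepsilon_r}/\alpha$. Passing to a subsequence, we may assume that $\Lambda=\bigcup_r\Lambda_r$ is contained in $(0,1)$ and that

$$\int_\Lambda\frac{ds}s\le\frac14.$$

Let $F$ be the natural probability measure on the middle-thirds Cantor set. Each of the $2^j$ construction intervals $Q$ of generation $j\ge0$ has mass $2^{-j}$. Let $A_Q$ consist of those $y\in Q$ for which at least one of the numbers

$$F(Q\cap(-\infty,y]),\qquad F(Q\cap[y,\infty)) \tag{19}$$

belongs to $\Lambda\cap[2^{-j-1},2^{-j}]$. Put $A=\bigcup_QA_Q$. Each function in (19) carries the restriction of $F$ to $Q$ into Lebesgue measure on $[0,2^{-j}]$. Therefore

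$$F(A)\le\sum_{j\ge0}2^{j+1}\big|\Lambda\cap[2^{-j-1},2^{-j}]\big|\le2\int_\Lambda\frac{ds}s\le\frac12.$$

Let $x\ne y$ be points of the Cantor set, and let $Q$ be the smallest construction interval containing both. Then $|Q|/3\le|x-y|\le|Q|$, and the rest of the Cantor set is at distance at least $|Q|$ from $Q$. The mass $U_x(y)$ of the closed ball about $x$ with radius $|x-y|$ is therefore one of the two numbers in (19), and it lies in $[F(Q)/2,F(Q)]$. Thus

$$U_x(y)\in\Lambda\quad\Longrightarrow\quad y\in A. \tag{20}$$

Take $Y=1_A(X)$, and let $x$ be a point of the Cantor set outside $A$, so that $m(x)=0$. The variables $U_x(X_j)$ are iid. uniform. At $n=n_r$, suppose that their order statistics satisfy $\max_{i\le k}|nU_{(i)}-i|\le w_r$. Then $U_{(i)}\in\Lambda_r$ for all $i\in I_r$, and (20) gives $m_n(x)\ge c$. Since $w_r\to\infty$ and $k/w_r^2\le\max\{\varepsilon_r\log n,1\}$, Lemma 6 shows that this event has probability at least $n^{-o(1)}$. The proof of Theorem 3 is complete. ∎

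**Remark 3.** For $L_n=1$, the weights in Theorem 1 can be chosen so that $m_n(x)\to m(x)$ *in probability*, at $F$-almost every $x$, for every distribution with bounded $Y$. The failure (5) then occurs only in the almost sure sense.

To see this, take $N$ in Lemma 1 so large that the block length $b$ of that lemma is at most $\sqrt K$. This is possible because $\lambda=\log N$. For the other sample sizes take $b=1$. The binomial probabilities with parameters $n-1$ and $s\le1/2$ are unimodal and at most $C/\sqrt{ns}$. Their sum over one index from each block is therefore at most $1/b+C/\sqrt{ns}$. At a regular $x$, the relation $\Phi(s)=o(s)$ from Lemma 2 gives

$$E\sum_iv_{ni}|Z_i|\le e^{-k/4}+\frac{2nb}k\int_0^{2k/n}\Big(\frac1b+\frac C{\sqrt{ns}}\Big)d\Phi(s)=o\Big(1+\frac b{\sqrt k}\Big)=o(1).$$

Together with (17), this proves the assertion.
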